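# Inference for Networks of High-Dimensional Point Processes without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate Hawkes process is a standard model for learning networks from spike trains and other event data. Existing confidence intervals for an edge of a high-dimensional Hawkes network require the network to be very sparse, and in linear regression such a requirement is known to be unavoidable. We show that for Hawkes processes it can be removed. We construct an asymptotically normal score statistic that detects edges at the rate $T^{-1/2}$ when only the row and column sums of the connectivity matrix are bounded. The network may be fully connected, may have $\exp(T^{c})$ nodes, and may have a sigmoidal link with inhibition. Two conditions replace sparsity: the intensity of the source node must fluctuate, and the transition kernel must lie outside the closed span of its higher convolution powers. Every kernel with a transmission delay does. For linear processes we prove that root-$T$ inference is impossible if either condition is dropped. The exponential kernel violates the second condition, and its minimax rate is $\sqrt{\log\log p/T}$.

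## 1 Introduction

Event times of many interacting units are now routinely recorded in neuroscience, finance and the study of social media. A basic question about such data is whether the events of one unit directly change the event rate of another. The multivariate Hawkes process (Hawkes, 1971) and its nonlinear version, which allows inhibition (Brémaud and Massoulié, 1996), turn this into a question about one entry $\beta_{ij}$ of a connectivity matrix.

When the number of units $p$ is large relative to the recording time $T$, a sparse matrix can be estimated by penalization (Hansen et al., 2015; Cai et al., 2024). Its support can be recovered if the nonzero entries are large enough (De Santis et al., 2022; Mossel and Sridhar, 2026; Linkerhägner et al., 2026). Efficient inference is available in fixed dimension (Duverger and Rousseau, 2026). Inference in high dimension was initiated by Wang, Kolar and Shojaie (2020), who adapted the de-correlated score test of Ning and Liu (2017). Their preprint requires $s^2\rho^2\log p=o(T^{1/5})$, where $\rho$ is the largest in-degree and $s$ is the sparsity of a projection coefficient. It bounds $s$ in terms of $\rho$ only for block-diagonal networks, and it leaves nonlinear links open. These conditions exclude networks in which a unit has many weak inputs, as cortical neurons do.

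Experience from regression suggests that some such condition is needed. The bias of a de-correlated score is a product of two estimation errors. It is of order $\rho\log p/T$ under sparsity, and of order $\sqrt{\log p/T}$ when only $\ell_1$ norms are bounded. In the second case it can exceed the standard error. In linear regression, this obstacle applies to every procedure (Cai and Guo, 2017; see Armstrong et al., 2020, for $\ell_1$ bounds).

In this paper, we show that the obstacle can be overcome in Hawkes networks, and for linear networks we determine for which kernels.

1. If the source $j$ has a non-constant intensity and the kernel $\kappa$ is not in the closed span of $\kappa^{*2},\kappa^{*3},\dots$, then $\beta_{ij}$ can be tested at the root-$T$ rate with no sparsity of any kind (Theorem 1). This holds for the linear link and, given a transmission delay, for sigmoidal links with inhibition.
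2. For the linear link, neither condition can be dropped (Theorem 2).
3. For the exponential kernel, the optimal length of a confidence interval is of order $\sqrt{\log\log p/T}$ (Theorem 3).

The method exploits heteroscedasticity, which Wang et al. (2020) identify as a main difficulty of the model. A true edge produces a covariance between the residuals of $j$ and $i$ that rises and falls with the intensity of $j$. A crowd of weak common inputs does not, because bounded row and column sums allow only a few of them to be appreciably correlated with that intensity.

Identification through heteroscedasticity is due to Rigobon (2003) and Lewbel (2012), and our weighted residual is a point process version of Lewbel's instrument. There, the exclusion restriction is assumed. Here, we derive it from the network dynamics, with an error $o(T^{-1/2})$. Mackey et al. (2018) and Jin et al. (2025) also reduce the product bias, using non-Gaussian treatment noise that is independent of the covariates or has accurately estimable conditional cumulants. Our proofs rest on a dimension-free covariance inequality, on an $\ell_r$ error bound with $r>2$ obtained by the interpolation argument of Meyers (1963), and on a comparison of cluster processes in the spirit of Kerstan (1964).

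## 2 The Hawkes Process

Let $N=(N_1,\dots,N_p)$ be a stationary point process, observed on $[0,T]$, with intensities
$$
\lambda_k(t)=\phi(\eta_k(t)),\qquad \eta_k(t)=\mu_k+\beta_k^\top x(t),\qquad x_l(t)=\int_{-\infty}^{t-}\kappa(t-s)\,dN_l(s).
$$
The link $\phi$ and the transition kernel $\kappa$ are known. The background parameters $\mu_k$ and the connectivity matrix $\Theta=(\beta_{kl})$, whose rows are $\beta_k^\top$, are unknown. We write $\tilde x=(1,x)$, $\theta_k=(\mu_k,\beta_k)$, $\Lambda_k=\mathbb E\lambda_k(0)$, $dM_k=dN_k-\lambda_k\,dt$ and $h=\phi/\phi'$. The inner product of $L^2(0,\infty)$ is $\langle\cdot,\cdot\rangle$.

In a linear network, influence along a path of $m$ edges has the time profile $\kappa^{*m}$, the $m$-fold convolution of $\kappa$.

**Definition.** The kernel is *separated* if it is not in the closed linear span of $\{\kappa^{*m}:m\ge2\}$ in $L^2(0,\infty)$. Equivalently, some $g^*\in L^2(0,\infty)$ satisfies $\langle g^*,\kappa^{*m}\rangle=\mathbf 1\{m=1\}$ for all $m\ge1$.

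The kernel has a *delay* $\tau>0$ if it vanishes on $[0,\tau)$ and $\int_0^{2\tau}\kappa>0$. Every kernel that vanishes near zero has a delay. Such a kernel is separated, since $\kappa^{*m}=0$ on $[0,2\tau)$ for $m\geq2$.

## 3 Testing

Fix $i\ne j$ and consider $H_0:\beta_{ij}=0$. Put
$$
\ell=\log(pT),\qquad L=\ell^2,\qquad \delta=\ell^4/\sqrt T,\qquad n=T/4 .
$$
Let $I_1,I_2,I_3\subset[0,T]$ be successive intervals of length $n$, each preceded by a gap of length $T/12$. In the procedure, $x(t)$ is computed from the events in $[t-L,t)$.

**Step 1: Estimate $\theta_i$ and $\theta_j$.** For $k\in\{i,j\}$ and a vector of instruments $z(t)$, let
$$
\widehat m_k(b)=\frac1n\int_{I_1}z(t)\{dN_k(t)-\phi(b^\top\tilde x(t))\,dt\}.
$$
For the linear link, take $z=(\tilde x,\ \chi*dN,\ \chi*x)$ with $\chi(u)=e^{-u}\mathbf 1_{(0,L]}(u)$. Let $\widehat\theta_k$ minimize $\|b\|_1$ subject to $\|\widehat m_k(b)\|_\infty\le\delta$, as in Candès and Tao (2007). For a sigmoidal link, take $z=\tilde x$ and let $\widehat\theta_k$ minimize the convex function
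$$
\frac1n\int_{I_1}\{\Psi(b^\top\tilde x)\,dt-b^\top\tilde x\,dN_k\}+\delta\|b\|_1,\qquad \Psi'=\phi .
$$
If there is no solution, set $\widehat\theta_k=0$. Define $\widehat\eta_k=\widehat\theta_k^\top\tilde x$ and the residuals
$$
dR_k=\{dN_k-\phi(\widehat\eta_k)\,dt\}/\phi'(\widehat\eta_k).
$$

**Step 2: Form a centered weight.** Let $\zeta(t)=h(\widehat\eta_j(t))$, and let $\bar\zeta$ and $\widehat v$ be its empirical mean and variance over $I_2$. Put $Z(t)=\zeta(t)-\bar\zeta$.

**Step 3: Compute the score.** Choose a *probe* $g$, scaled so that $\langle g,\kappa\rangle=1$, as
$$
g\propto\kappa\,\mathbf 1_{[0,2\tau)}\ \text{ if }\kappa\text{ has a delay},\qquad g(t)\propto g^*(t)\mathbf 1\{t\le L,\ |g^*(t)|\le\ell^5\}\ \text{ for other separated }\kappa. \tag{1}
$$
Define
$$
W(t)=\int_{t-L}^{t-}g(t-s)Z(s)\,dR_j(s),\qquad \widehat S=\frac1n\int_{I_3}W\,dR_i,\qquad \widehat\sigma^2=\frac1n\int_{I_3}\frac{W^2}{\phi'(\widehat\eta_i)^2}\,dN_i .
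$$

**Step 4: Correct the initial estimate.** Set
$$
\widehat b_{ij}=\widehat\beta_{ij}+\widehat S/\widehat v,\qquad \widehat{\rm se}=\widehat\sigma/(\widehat v\sqrt n).
$$
Reject $H_0$ when $|\widehat b_{ij}|>q_\alpha\widehat{\rm se}$, where $q_\alpha=\Phi^{-1}(1-\alpha/2)$ and $\Phi$ is the standard normal distribution function.

To see the idea, take the linear link and put $U_k=\eta_k-\widehat\eta_k$ and $\Delta_k=\beta_k-\widehat\beta_k$. Given Steps 1 and 2, the mean of $\widehat S$ is approximately
$$
\widehat v\,\Delta_{ij}+\widehat v\sum_{m\ge2}(\Delta_i^\top\Theta^{m-1})_j\langle g,\kappa^{*m}\rangle+\int g(u)\,\mathbb E[Z(0)U_j(0)U_i(u)]\,du .
$$
The first term is the desired correction. The second comes from undetected paths from $j$ to $i$, and the probe removes it. The third comes from undetected common inputs. With a constant weight it would be the usual product bias. With a centered weight it is a covariance, which we show to be of smaller order.

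## 4 Theoretical Guarantees

We first state the assumptions. The functions $\kappa,\phi$ and the constants $\gamma\in(0,1)$, $\bar\mu>1$ and $\nu\in(0,\gamma/2]$ are fixed as $T\to\infty$.

**Assumption 1.** $\max_k\sum_l|\beta_{kl}|\le\gamma$ and $\max_l\sum_k|\beta_{kl}|\le\gamma$.

This is the flow condition of Wang et al. (2020), with the column bound also below one. It places no limit on the number of nonzero entries.

**Assumption 2.** $\kappa$ is a probability density on $[0,\infty)$ and $\kappa(t)\le Ce^{-ct}$.

**Assumption 3.** One of the following holds.

- **(L)** $\phi(\eta)=\eta$, all $\beta_{kl}\ge0$, and $1/\bar\mu\le\mu_k\le\bar\mu$.
- **(S)** $|\mu_k|\le\bar\mu$ and $\kappa$ has a delay. The link is positive, bounded and of class $C^3$, with $0<\phi'\le1$, $|\phi''|+|\phi'''|\le C\phi'$ and $h'(\eta)\ge ce^{-C|\eta|}$.

The logistic link satisfies (S), with $h(\eta)=1+e^\eta$. Under (S) the coefficients may have either sign. Assumptions 1–3 guarantee a unique stationary process with finite mean intensity (Brémaud and Massoulié, 1996).

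**Assumption 4.** $\|\beta_j\|_2\ge\nu$.

Lemma 2 shows that ${\rm Var}\,\eta_j(t)\asymp\|\beta_j\|_2^2$. Assumption 4 therefore says that the intensity of the source fluctuates. One input of non-vanishing strength is enough, and it may be the source's own past.

Let $\mathcal P_\nu$ be the set of parameters satisfying Assumptions 1–4. Let $\mathcal P_0$ be the larger set obtained by dropping Assumption 4.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\kappa$ is separated. There is a constant $c_0>0$ such that, if $\log p\le T^{c_0}$, then*
$$
\widehat b_{ij}-\beta_{ij}=\widehat{\rm se}\cdot\xi_T+\mathcal B_T,\qquad \sup_{\mathcal P_\nu}\ \sup_{y\in\mathbb R}|\mathbb P(\xi_T\le y)-\Phi(y)|\to0 .
$$
*Here $\mathcal B_T=0$ under (L) and $|\mathcal B_T|\le C\delta|\beta_{ij}|$ under (S). Moreover, $c\le\sqrt T\,\widehat{\rm se}\le C$ with probability tending to one, uniformly over $\mathcal P_\nu$.*

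For both links, the test therefore has asymptotic size $\alpha$, uniformly over all nuisance networks in the class. Its power tends to one whenever $\sqrt T|\beta_{ij}|\to\infty$.

We next show that the two conditions that replace sparsity are needed. Call $r_T$ *unattainable* on a class $\mathcal P$ if
$$
\liminf_{T\to\infty}\ \inf_{\tilde b}\ \sup_{\mathcal P}\ \mathbb P(|\tilde b-\beta_{ij}|\ge r_T)\ge1/3,
$$
where $\tilde b$ ranges over all estimators based on all $p$ components on $[0,T]$.

**Theorem 2.** *Consider case (L) under Assumption 2, with $T^2\le p\le\exp(T^{1/3})$, and let $a>0$ be any constant.*

*(i) If $\kappa$ is not separated, then $a/\sqrt T$ is unattainable on $\mathcal P_\nu$.*

*(ii) For every $\kappa$, $a/\sqrt T$ is unattainable on $\mathcal P_0$.*

Thus, for linear networks with $p$ in the common range of the two theorems, uniform root-$T$ inference on $\mathcal P_\nu$ is possible **if and only if** the kernel is separated. For gamma kernels the criterion is a threshold on the shape.

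**Proposition 1.** *The kernel $t^{k-1}e^{-t}/\Gamma(k)$, with real $k\ge1$, is separated if and only if $k>2$.*

This threshold reflects a completeness theorem of Fuchs (1946). We give a short direct proof.

## 5 Confidence Regions

Under (L), Theorem 1 shows that
$$
{\rm CR}(\alpha)=[\,\widehat b_{ij}-q_\alpha\widehat{\rm se},\ \widehat b_{ij}+q_\alpha\widehat{\rm se}\,]
$$
has uniform asymptotic coverage $1-\alpha$ and length of order $T^{-1/2}$.

Under (S), extend the interval by $\ell\delta|\widehat b_{ij}|$ on each side. For large $T$ we have $|\mathcal B_T|\le2C\delta(|\widehat b_{ij}|+\widehat{\rm se}|\xi_T|)$, so the asymptotic coverage is at least $1-\alpha$. The length is $O_P\{(1+\ell^5|\beta_{ij}|)/\sqrt T\}$. It is of order $T^{-1/2}$ unless $|\beta_{ij}|>\ell^{-5}$, which by Assumption 1 happens for at most $\ell^5$ entries of each row.

The widely used kernel $\kappa(t)=e^{-t}$ is not separated, but the loss is very small. Let $\mathcal L_a$ denote the Laguerre polynomials, and put
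$$
g_K(t)=2e^{-t}\sum_{a=0}^{K-1}\mathcal L_a(2t).
$$

**Theorem 3.** *Consider case (L) with $\kappa(t)=e^{-t}$ and $T^2\le p\le\exp(T^{c_0})$, for a small enough constant $c_0$. Use the probe $g\propto g_K\mathbf 1_{[0,L]}$ with $K=\lceil5\log\ell/\log(1/\gamma)\rceil$. Then, uniformly over $\mathcal P_\nu$, the coverage of ${\rm CR}(\alpha)$ tends to $1-\alpha$, and with probability tending to one its length is at most*
$$
C\sqrt{\frac{\log\log p}{T}} .
$$
*Conversely, $c\sqrt{\log\log p/T}$ is unattainable on $\mathcal P_\nu$ for some $c>0$.*

The midpoint of an interval is an estimator. Hence, for $\alpha<1/3$, no uniformly valid interval is uniformly shorter in order.

## 6 Discussion

In a dense Hawkes network, undetectable common inputs and undetectable indirect paths can each imitate an edge. Fluctuations in the intensity of the source expose the former, and the shape of the kernel exposes the latter. For linear networks, these two features decide whether root-$T$ inference is possible.

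Several questions remain. We have assumed a known kernel shared by all nodes. We have not optimized the exponent $c_0$, the logarithmic factors in the tuning parameters, or the asymptotic variance, and we have not studied finite-sample performance. Under (S), we do not know whether the relative bias $O(\delta)$ can be removed for the few strong edges in each row.

## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Brémaud, P. and Massoulié, L. (1996). Stability of nonlinear Hawkes processes. *Ann. Probab.* 24.

Cai, B., Zhang, J. and Guan, Y. (2024). Latent network structure learning from high-dimensional multivariate point processes. *J. Amer. Statist. Assoc.* 119.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

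Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.

De Santis, E., Galves, A., Nappo, G. and Piccioni, M. (2022). Estimating the interaction graph of stochastic neuronal dynamics by observing only pairs of neurons. *Stochastic Process. Appl.* 149.

Duverger, M. and Rousseau, J. (2026). The Bernstein–von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.

Fuchs, W. H. J. (1946). On the closure of $\{e^{-t}t^{a_\nu}\}$. *Proc. Cambridge Philos. Soc.* 42.

Hansen, N. R., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli* 21.

Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11.

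Hillairet, C., Huang, L., Khabou, M. and Réveillac, A. (2022). The Malliavin–Stein method for Hawkes functionals. *ALEA* 19.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kerstan, J. (1964). Verallgemeinerung eines Satzes von Prochorow und Le Cam. *Z. Wahrsch. Verw. Gebiete* 2.

Kunita, H. (2004). Stochastic differential equations based on Lévy processes and stochastic flows of diffeomorphisms. In *Real and Stochastic Analysis*. Birkhäuser.

Last, G. and Penrose, M. (2011). Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Process. Appl.* 121.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econom. Statist.* 30.

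Linkerhägner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V. and Dokmanić, I. (2026). On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.

Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17.

Mossel, E. and Sridhar, A. (2026). Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* 45.

Rebolledo, R. (1980). Central limit theorems for local martingales. *Z. Wahrsch. Verw. Gebiete* 51.

Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Stat.* 85.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

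van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23.

Wang, X., Kolar, M. and Shojaie, A. (2020). Statistical inference for networks of high-dimensional point processes. arXiv:2007.07448. Revised version in *J. Amer. Statist. Assoc.* 120 (2025).

## Appendix A: Proof of Main Results

We first outline the argument. The upper bounds follow from Proposition 2, which treats a general probe. Its main inputs are the covariance inequality of Lemma 3 and the error bounds of Lemma 5. For the lower bounds, we attach many weak subnetworks to $i$ and $j$. Lemma 6 shows that they cannot be located among the $p$ nodes, and Lemma 7 shows that together they imitate a direct edge. All lemmas are proved in Appendix B.

**Conventions.** Constants $c,C$ depend only on $\gamma,\bar\mu,\nu,\kappa,\phi$, the choice of $g^*$ and the order of any moment involved. All bounds are uniform in the parameters. We write $\|\cdot\|_r$ for norms of vectors and functions, $\|\cdot\|_{L^q}$ for norms of random variables, and $r'$ for the exponent conjugate to $r$.

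The letter $G$ denotes a positive random variable, changing from line to line, with $\|G\|_{L^q}\le C$ for each $q<\infty$. Since $(\mathbb EX^2)^2\le\mathbb E[X^2/G]\,\mathbb E[X^2G]$,
$$
\mathbb E[X^2/G]\ge c\,(\mathbb EX^2)^2/\|X\|_{L^4}^2 . \tag{2}
$$
For small $c$ we have $e^{cu}\kappa^{*m}(u)\le C(\int e^{ct}\kappa(t)dt)^{m-1}$, and therefore
$$
\sum_{m\ge1}\gamma^m\kappa^{*m}(u)\le Ce^{-cu}. \tag{3}
$$

We construct $N$ by thinning a Poisson measure with filtration $(\mathcal F_t)$, as in Brémaud and Massoulié (1996). Let $N^{k,s}$ be the process driven by the same measure when an extra event is forced at node $k$ and time $s$. Put $D_{k,s}F=F(N^{k,s})-F(N)$. The martingale representation of Last and Penrose (2011) states that, for square-integrable $F$,
$$
F-\mathbb EF=\sum_k\int\mathbb E[D_{k,s}F\mid\mathcal F_{s-}]\,dM_k(s). \tag{4}
$$
See Hillairet et al. (2022) for this calculus in the Hawkes setting. We also use Kunita's (2004) inequality: for predictable $H_k$ and $q\ge2$,
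$$
\mathbb E\Big|\sum_k\int H_k\,dM_k\Big|^q\le C\,\mathbb E\Big(\sum_k\int H_k^2\lambda_k\Big)^{q/2}+C\,\mathbb E\sum_k\int|H_k|^q\lambda_k . \tag{5}
$$

Under (L), the extra event starts a branching cluster independent of the past. With $e_k$ the $k$th unit vector, this gives
$$
\mathbb E[D_{k,-u}x(0)\mid\mathcal F_{-u}]=\sum_{m\ge1}\kappa^{*m}(u)\,\Theta^{m-1}e_k . \tag{6}
$$
Under (S), the extra event changes no other event during a time $\tau$, and a changed event needs a further time $\tau$ to affect $x$. Hence
$$
D_{k,-u}x(0)=\kappa(u)e_k\qquad\text{for }0<u<2\tau. \tag{7}
$$

### Proof of Theorem 1

Under (S), call the first probe in (1) *admissible*. Under (L), call a probe supported on $[0,L]$ admissible if
$$
\langle g,\kappa\rangle=1,\qquad\|g\|_\infty\le2\ell^5,\qquad\sum_{m\ge2}\gamma^m|\langle g,\kappa^{*m}\rangle|=o(\ell^{-4}). \tag{8}
$$
The probes in (1) are admissible for large $T$ and have $\|g\|_2\asymp1$. This is clear for the first. For the second, let $g^\circ$ be the truncation of $g^*$. By (3),
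$$
\sum_{m\ge1}\gamma^m|\langle g^*-g^\circ,\kappa^{*m}\rangle|\le C\int|g^*-g^\circ|e^{-cu}du\le C(\ell^{-5}+e^{-cL}).
$$
Theorem 1 is therefore a special case of the next result.

**Proposition 2.** *Under Assumptions 1–4, the conclusions of Theorem 1 hold for every admissible probe, with $\sqrt T\,\widehat{\rm se}\asymp\|g\|_2$.*

**Proof.** *Reductions.* By Lemma 4, at a cost $o(1)$ in total variation, we may assume that the true kernel is $\kappa\mathbf 1_{[0,L]}$ and that Steps 1, 2 and 3 use independent copies of the process. Truncation does not change $\kappa^{*m}$ on $[0,L]$, so (6) still holds for $u\le L$.

Condition on an outcome of Step 1 satisfying Lemma 5, and let $r>2$ be the exponent given there. Put $\epsilon=\delta^{3/2-1/r}$. Since $3/2-1/r>1$, we can choose $c_0$ so small that $\ell^C\epsilon=o(T^{-1/2})$ and $\ell^C\delta\to0$ for each of the finitely many exponents $C$ below.

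Let $\psi_k=1/\phi'(\widehat\eta_k)$ and $\rho_k=\psi_k\{\lambda_k-\phi(\widehat\eta_k)\}$, so that $dR_k=\psi_k\,dM_k+\rho_k\,dt$. Taylor's formula gives
$$
\rho_k=U_k+U_k^2\,Q(\widehat\eta_k,U_k),\qquad Q(a,y)=\int_0^1(1-t)\frac{\phi''(a+ty)}{\phi'(a)}\,dt. \tag{9}
$$
Under (L), $Q=0$. Under (S), $Q$ and its first derivatives are bounded by $Ce^{C|y|}$, because $\log\phi'$ is Lipschitz. By Lemmas 2 and 5,
$$
\|U_k\|_{L^q}+\|\rho_k\|_{L^q}\le C\delta^{1/2},\qquad\|\rho_k-U_k\|_{L^q}\le C\delta. \tag{10}
$$

Let $v={\rm Var}\,\zeta(0)\le C$. Assumption 4 and Lemmas 2 and 5 give ${\rm Var}\,\widehat\eta_j\ge c$. For an independent copy, marked by a prime, $|\widehat\eta_j-\widehat\eta_j'|\le G|\zeta-\zeta'|$. So (2) gives $v\ge c$. By Lemma 4(iii), with probability tending to one,
$$
|\bar\zeta-\mathbb E\zeta|+|\widehat v-v|\le\delta .
$$
Condition also on such an outcome of Step 2. Then $|\mathbb EZ|\le\delta$. Since $\psi_j\lambda_j=\zeta+\rho_j$,
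$$
\mathbb E[Z\psi_j\lambda_j]=\widehat v+O(\delta^{1/2}). \tag{11}
$$
Write $W=W^0+W^1$, where
$$
W^0(t)=\int_{t-L}^{t-} g(t-s)(Z\psi_j)(s)\,dM_j(s),\qquad W^1(t)=\int_{t-L}^t g(t-s)(Z\rho_j)(s)\,ds.
$$
By (5) and (10), $\|W^0\|_{L^q}\le C(\|g\|_2+\|g\|_q)\le\ell^C$ and $\|W^1\|_{L^q}\le\ell^C\delta^{1/2}$. The score is
$$
\widehat S=\frac1n\int_{I_3}W\psi_i\,dM_i+\frac1n\int_{I_3}W\rho_i\,dt. \tag{12}
$$
By Lemma 4(iii), the second term has variance at most $\ell^C\delta/n=o(1/T)$. We compute its mean in two parts.

*Common inputs.* By (10) and $|\mathbb EZ|\le\delta$, for every $u\geq0$,
$$
\mathbb E[(Z\rho_j)(-u)\rho_i(0)]={\rm Cov}\{Z(-u),\,U_j(-u)U_i(0)\}+O(\delta^{3/2}).
$$
We apply Lemma 3. In its notation, and suppressing times,
$$
|DZ|\le G\,y_{\widehat\beta_j},\qquad|D(U_jU_i)|\le(|U_j|+y_{\Delta_j})\,y_{\Delta_i}+|U_i|\,y_{\Delta_j}.
$$
By (10) and Lemma 1, the factors $|U_j|+y_{\Delta_j}$ and $|U_i|$ have $L^4$ norms at most $C\delta^{1/2}$. The covariance is therefore bounded in absolute value by
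$$
C\|\widehat\beta_j\|_{r'}\,\delta^{1/2}(\|\Delta_i\|_r+\|\Delta_j\|_r)\le C\epsilon .
$$
Thus $|\mathbb E[W^1\rho_i]|\le C\|g\|_1\epsilon=o(T^{-1/2})$.

*Direct and indirect paths.* By (4) and the Itô isometry,
$$
\mathbb E[W^0\rho_i]=\int g(u)\,\mathbb E[(Z\psi_j\lambda_j)(-u)\,D_{j,-u}\rho_i(0)]\,du .
$$
Under (L), by (6), this equals
$$
\mathbb E[Z\lambda_j]\Big\{\Delta_{ij}+\sum_{m\ge2}(\Delta_i^\top\Theta^{m-1})_j\langle g,\kappa^{*m}\rangle\Big\}.
$$
Lemma 5 and the column bound give $|(\Delta_i^\top\Theta^{m-1})_j|\le C\delta\gamma^{m-1}$. So the sum is $o(T^{-1/2})$ by (8).

Under (S), equations (7) and (9) give, for $0<u<2\tau$,
$$
|D_{j,-u}\rho_i(0)-\kappa(u)\Delta_{ij}|\le G\big\{|\Delta_{ij}|(|U_i|+|\Delta_{ij}|)+(|\beta_{ij}|+|\Delta_{ij}|)U_i^2\big\}.
$$
The right side has $L^2$ norm at most $C(\epsilon+\delta|\beta_{ij}|)$.

In both cases, (11) and $|\Delta_{ij}|\delta^{1/2}\le C\epsilon$ now yield
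$$
\mathbb E[W\rho_i]=\widehat v\,(\Delta_{ij}+\mathcal B_T)+o(T^{-1/2}), \tag{13}
$$
with $\mathcal B_T$ as in Theorem 1. Off the conditioning events, set $\mathcal B_T=0$.

*The variance.* Let $\sigma^2=\mathbb E[(W^0)^2\psi_i^2\lambda_i]$. We claim that $\sigma^2\asymp\|g\|_2^2$. By the isometry and (2),
$$
\mathbb E(W^0)^2=\|g\|_2^2\,\mathbb E[Z^2\psi_j^2\lambda_j]\asymp\|g\|_2^2 .
$$
Under (S), $g$ is fixed and bounded, so $\|W^0\|_{L^4}\le C$. The claim follows from Hölder's inequality and (2).

Under (L), the lower bound follows from $\lambda_i\ge1/\bar\mu$. For the upper bound, consider the martingales $X_s=\int_{-L}^sg(-t)Z(t)\,dM_j(t)$ and $Y_s=\mathbb E[\lambda_i(0)\mid\mathcal F_s]$. By (3), (4) and (6), $Y$ jumps at an event of $j$ by a deterministic amount $a_s\in[0,Ce^{-c|s|}]$. Itô's formula, with $H_s=g(-s)Z(s)$, gives
$$
\sigma^2=\mathbb E[X_0^2Y_0]=\int_{-L}^0\mathbb E\big[\lambda_j(s)\{H_s^2(Y_s+a_s)+2X_sH_sa_s\}\big]ds\le C\|g\|_2^2,
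$$
where we used $\|X_s\|_{L^2}\le C\|g\|_2$.

*The limit.* Let $\mathcal M=n^{-1/2}\int_{I_3}W\psi_i\,dM_i$. By Lemma 4(iii) and the bound on $W^1$, its predictable variation is $\sigma^2+o_P(1)$. The difference between $\widehat\sigma^2$ and this variation is centered, with variance $n^{-1}\mathbb E[W^4\psi_i^4\lambda_i]\le\ell^C/n\to0$. The same bound verifies Lyapunov's condition. The martingale central limit theorem (Rebolledo, 1980) therefore gives $\mathcal M/\widehat\sigma\Rightarrow N(0,1)$, along any sequence of parameters and conditioning outcomes. By (12) and (13),
$$
\widehat b_{ij}-\beta_{ij}=\frac{\mathcal M+o_P(1)}{\widehat v\sqrt n}+\mathcal B_T .
$$
This proves the proposition. ∎

### Proof of Theorem 2

It is enough to find two priors on the parameter class, with $\beta_{ij}=0$ and $\beta_{ij}=2r_T$, whose mixture laws are within $1/3$ in total variation for large $T$. We call them hypotheses 0 and 1. Put $\gamma_0=\gamma/3$.

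Both constructions attach *gadgets* to $\{i,j\}$ and use the prior of Lemma 6. The internal edges of the gadgets are the same under the two hypotheses. By that lemma, the distance between the mixtures is at most $o(1)$ plus the distance between the two laws of $(N_i,N_j)$.

**Proposition 3.** *In the setting of Theorem 2, let $f=\sum_{m=1}^Ka_m\kappa^{*m}$ with $a_1>0$, where $K$ and the $a_m$ may depend on $T$. Suppose that*
$$
A=K+a_1+\sum_{m=2}^K(|a_m|\gamma_0^{2-m})^{1/2}\quad\text{satisfies}\quad A^4=o(\log p).
$$
*Then there are priors on $\mathcal P_\nu$, with $\beta_{ij}=0$ and $\beta_{ij}=a_1/\sqrt T$, whose mixture laws are within $C\|f\|_2+o(1)$.*

**Proof.** Set $\beta_{jj}=\gamma/2$ and $\mu_j=1$, and define $w_m\geq 0$ by
$$
n_1=\lfloor\gamma^2\sqrt T/(16A^2)\rfloor,\qquad n_1w_m^2\gamma_0^{m-2}=|a_m|/\sqrt T .
$$
For each $m=2,\dots,K$, take $n_1$ gadgets, each a directed path of $m-1$ nodes with edge weights $\gamma_0$. The last node feeds $i$ with weight $w_m$. The node $j$ feeds the first node with weight $w_m$ under hypothesis 1 if $a_m>0$, and under hypothesis 0 if $a_m<0$. Otherwise that edge is absent. Under hypothesis 0, set $\beta_{ij}=0$ and $\mu_i=1$. Under hypothesis 1, set $\beta_{ij}=a_1/\sqrt T$ and $\mu_i=1-\Lambda_j\int f/\sqrt T=1+o(1)$.

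We have $\sum_mn_1w_m\le\gamma/4$ and $w:=\max_m w_m\le CA^2/\sqrt T$, and there are at most $\sqrt T$ gadgets. So for large $T$ the networks lie in $\mathcal P_\nu$ and Lemma 6 applies.

The law of $N_j$ is the same under both hypotheses. Given $N_j$, the process $N_i$ is a Poisson cluster process, and we apply Lemma 7 conditionally. The mean responses of $i$ to an event of $j$ differ by $f/\sqrt T$. Hence
$$
c_1^1-c_1^0=T^{-1/2}f*(dN_j-\Lambda_j\,dt).
$$
The univariate Hawkes process $N_j$ has a bounded spectral density (Hawkes, 1971), so $\mathbb E\|c_1^1-c_1^0\|_2\le C\|f\|_2$.

For $m\ge2$, clusters started by background events of the gadgets contribute equally to $c_m^0$ and $c_m^1$. The only other contributions come from clusters started by gadget events whose parent is an event of $j$. These arrive at total rate at most $x_j(t)$, and $\|x_j(t)\|_{L^2}\le C$. Lemma 8 and Minkowski's inequality give
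$$
\mathbb E\|c_m^1-c_m^0\|_2\le\sqrt T\,m!\,(Cw)^m,\qquad\mathbb E\|c_m^1-c_m^0\|_1\le T\,m!\,(Cw)^m .
$$
The terms with $m\ge2$ in Lemma 7 thus contribute $O(\sqrt Tw^2+Tw^4)$. This is $o(1)$ because $A^4=o(T^{1/3})$. ∎

**Part (i).** If $\kappa$ is not separated, there is a fixed $f$ of the above form with $a_1=2a$ and $\|f\|_2$ as small as we wish. Apply Proposition 3.

**Part (ii).** Let $\check\kappa(u)=\kappa(-u)$. We claim that $\kappa$ lies in the closed span, in $L^2(\mathbb R)$, of the functions $\kappa^{*k}*\check\kappa^{*l}$ with $k,l\ge2$. Let $\mathsf z(\omega)$ be the Fourier transform of $\kappa$. The image of $|\mathsf z(\omega)|^8d\omega$ under $\mathsf z$ is a finite measure on the closed unit disc. The function $\mathsf z|\mathsf z|^{-4}$ is square integrable for it, and polynomials $P$ in $\mathsf z,\bar{\mathsf z}$ are dense. So $\int\big|\mathsf z-|\mathsf z|^4P\big|^2d\omega$ can be made arbitrarily small. Inverting the transform and taking real parts proves the claim.

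Given $\varepsilon>0$, fix finitely many real $\alpha_{kl}$ such that
$$
f=2a\kappa+\sum_{k,l\ge2}\alpha_{kl}\,\kappa^{*k}*\check\kappa^{*l}\quad\text{satisfies}\quad\|f\|_2\le\varepsilon .
$$
A *fork* of type $(k,l)$ consists of a node and two directed paths leaving it, with $k-1$ and $l-1$ edges of weight $\gamma_0$. A gadget consists of two disjoint forks of the same type. Take $n_1=\lfloor c'\sqrt T\rfloor$ gadgets of each type, and define $w_{kl}\geq0$ by
$$
n_1w_{kl}^2\gamma_0^{k+l-2}=|\alpha_{kl}|/\sqrt T .
$$
The end of the second path of the first fork feeds $j$ with weight $w_{kl}$. The end of the first path of one of the two forks feeds $i$ with weight $w_{kl}$. This is the first fork under hypothesis 1 if $\alpha_{kl}>0$, and under hypothesis 0 if $\alpha_{kl}<0$. Otherwise it is the second fork. Set $\beta_{ij}=0$ under hypothesis 0 and $\beta_{ij}=2a/\sqrt T$ under hypothesis 1. Under each hypothesis, choose $\mu_i$ and $\mu_j$ so that $\Lambda_i=\Lambda_j=1$.

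For a small enough constant $c'$, the sum $\sum n_1w_{kl}$ is small, the networks lie in $\mathcal P_0$, and Lemma 6 applies. All edges into $i$ and $j$ have weight $O(T^{-1/2})$. Here and below, $O(\cdot)$ and $C'$ may depend on $f$.

Apply Lemma 7 to the cluster process $(N_i,N_j)$. The densities $c_1$ agree. For $c_2$, classify pairs of events in a cluster by their last common ancestor.

- The $jj$ pairs have the same density under both hypotheses. So do the $ii$ pairs that do not use the edge $j\to i$.
- An $ij$ pair that does not use this edge descends from the initial node of a shared fork. Together with the pairs in which the event of $j$ is the parent of the event of $i$, these give a density difference $f(u)/\sqrt T$ at lag $u$.
- Every other pair uses the edge $j\to i$ twice, or uses it once to extend a pair of the kinds above. As a function of the lag, its density is $O(1/T)$ in $L^2(\mathbb R)$.

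Thus $\|c_2^1-c_2^0\|_2\le\sqrt2\,\varepsilon+o(1)$.

Background events have total rate $O(\sqrt T)$ in the gadgets and $O(1)$ at $i$ and $j$. For $m\ge3$, Lemma 8 therefore gives, under either hypothesis,
$$
\|c_m\|_\infty+\|c_m\|_1/T\le m!\,(C'/\sqrt T)^{m-1}.
$$
Here tuples that contain a background event of $j$ are bounded by Lemma 8 with $m-1$ in place of $m$. The terms with $m\ge3$ in Lemma 7 are then $O(T^{-1/2})$. The distance between the mixtures is at most $C\varepsilon+o(1)$, with $C$ independent of $f$. Taking $\varepsilon$ small completes the proof. ∎

### Proof of Theorem 3

Here $\kappa^{*m}(t)=e^{-t}t^{m-1}/(m-1)!$. The functions $\sqrt2e^{-t}\mathcal L_a(2t)$, $a<K$, form an orthonormal basis of the span of $\kappa,\dots,\kappa^{*K}$. They are bounded by $\sqrt2$ in absolute value and equal $\sqrt2$ at zero. Hence $\|g_K\|_\infty=g_K(0)=\|g_K\|_2^2=2K$, and $\langle g_K,f\rangle=f(0)$ for $f$ in this span.

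It follows that $\langle g_K,\kappa^{*m}\rangle=\mathbf 1\{m=1\}$ for $m\le K$, and $|\langle g_K,\kappa^{*m}\rangle|\le2K$ for all $m$. By (3), after truncation at $L$ the sum in (8) is at most $CK(\gamma^K+e^{-cL})=o(\ell^{-4})$. The probe is admissible and $\|g\|_2^2\asymp K\asymp\log\log p$. Proposition 2 gives the upper bound.

For the lower bound, take $c_0\le1/3$ and apply Proposition 3 to $f=\varepsilon g_K/\sqrt{2K}$, now with $K=\lfloor c\log\log p\rfloor$. Then $\|f\|_2=\varepsilon$ and $a_1=f(0)=\varepsilon\sqrt{2K}$. The expansion
$$
e^{-t}\mathcal L_a(2t)=\sum_{m=1}^{a+1}\binom a{m-1}(-2)^{m-1}\kappa^{*m}(t)
$$
shows that $A\le C^K$. So $A^4=o(\log p)$ for small $c$, and a small constant $\varepsilon$ gives the result. ∎

### Proof of Proposition 1

We have $\kappa^{*m}(t)=t^{km-1}e^{-t}/\Gamma(km)$. If $k>2$, choose $R$ with $R\cos(\pi/k)>1$, put $\mathsf z_\vartheta=Re^{\mathrm i\vartheta}$, and let
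$$
g^*(t)=\frac k{2\pi}\int_{-\pi/k}^{\pi/k}\mathsf z_\vartheta^k\,e^{-(\mathsf z_\vartheta-1)t}\,d\vartheta .
$$
This function is real, bounded and exponentially decaying. Moreover $\langle g^*,\kappa^{*m}\rangle=\frac k{2\pi}\int\mathsf z_\vartheta^{k(1-m)}d\vartheta=\mathbf 1\{m=1\}$.

If $k\le2$, let $f\in L^2(0,\infty)$ be orthogonal to all $\kappa^{*m}$ with $m\ge2$. Push the signed measure $f(t)t^{2k-1}e^{-t}dt$ forward by $t\mapsto t^{k/2}$ and symmetrize it about zero. The result has an exponential moment and all its moments vanish, so it is zero. Hence $f=0$, and $\kappa$ is not separated. ∎

## Appendix B: Auxiliary Results

Assumptions 1–3 are in force throughout. Lemmas 1–3 and 4(ii) hold, with the same constants, for the process with kernel $\kappa$ and for the process with kernel $\kappa\mathbf 1_{[0,L]}$.

A *cluster* is a branching process in which an individual of type $k$ has a Poisson$(|\beta_{lk}|)$ number of children of type $l$, born after independent delays with density $\kappa$. Since $\phi$ is 1-Lipschitz, the events at which $N^{k,s}$ and $N$ differ have intensity at most
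$$
\sum_{l'}|\beta_{ll'}|\,\big(\kappa*d|N^{k,s}_{l'}-N_{l'}|\big)(t)
$$
at node $l$. After adding points from an independent Poisson measure to make up the deficit, they are contained in a cluster $\Xi^{k,s}$ rooted at $(k,s)$ and independent of $\mathcal F_s$. Write $k_o$ and $t_o$ for the type and birth time of an individual $o$. Then
$$
|D_{k,s}\,b^\top x(t)|\le y_b^{k,s}(t):=\sum_{o\in\Xi^{k,s}}|b_{k_o}|\,\kappa(t-t_o).
$$

We pad each cluster with individuals of a dummy type, whose children are dummies and whose coefficient in any $b$ is zero. By the column bound, this can be done so that every individual has a Poisson$(\gamma)$ number of children. The family tree is then a subcritical Galton–Watson tree. Its size $|\Xi|$ has an exponential moment, and its $m$th generation has size $\Xi_m$ with mean $\gamma^m$.

Given the tree, types and delays are independent. A vertex in generation $m$ has type $l$ with probability $\gamma^{-m}(\Omega^m)_{lk}$, where $\Omega=(|\beta_{kl}|)$ and $k$ is the type of the root. By the row bound,
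$$
\sum_k\gamma^{-m}(\Omega^m)_{lk}\le1. \tag{14}
$$

**Lemma 1.** *For $r\ge1$ and $t\ge s$, $\ \sum_k\mathbb E\,y_b^{k,s}(t)^r\le C\|b\|_r^r\,e^{-c(t-s)}$.*

**Proof.** Take $s=0$. Choose $c$ so small that $\kappa(u)^r\le Ce^{-cu}$ and $\varrho:=\int e^{cu}\kappa(u)du<\gamma^{-1/2}$. Hölder's inequality gives
$$
y_b^{k,0}(t)^r\le Ce^{-ct}|\Xi|^{r-1}\sum_o|b_{k_o}|^re^{ct_o}.
$$
Condition on the tree, sum over $k$ and use (14). The sum in the lemma is then at most $Ce^{-ct}\|b\|_r^r\sum_m\varrho^m\,\mathbb E[|\Xi|^{r-1}\Xi_m]$. Since $\Xi_m\le|\Xi|$, the last expectation is at most $(\mathbb E|\Xi|^{2r-1})^{1/2}\gamma^{m/2}$, and the series converges. ∎

**Lemma 2.**

*(i) $\mathbb Ee^{cN_k[0,1]}\le C$. The supremum of each coordinate of $z$ over a unit interval satisfies a bound of the same form.*

*(ii) Under (S), if $\|b\|_1\le C$, then $\exp(|b^\top\tilde x(t)|)$ has bounded moments of every order, both for $N$ and for $N^{k,s}$. In both cases of Assumption 3, $\lambda_k+1/\lambda_k\le G$.*

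*(iii) For $q\ge2$ and $b\in\mathbb R^p$, $\ c\|b\|_2\le\|b^\top(x-\mathbb Ex)\|_{L^2}\le\|b^\top(x-\mathbb Ex)\|_{L^q}\le C\|b\|_2$.*

**Proof.** Under (S), each component of $N$ or $N^{k,s}$ is dominated by a Poisson process of rate $\sup\phi$ and at most one further point. So each $x_l(t)$ has bounded exponential moments of all orders, and convexity extends this to $b^\top\tilde x$. The functions $1/\phi'$, $1/\phi$, $h$, $h'$ and $1/h'$ are all bounded by $Ce^{C|\eta|}$. For $1/\phi$ this follows from $\phi(\eta)\ge\int_{\eta-1}^\eta\phi'$.

Under (L), $\lambda_k\ge1/\bar\mu$, and $N$ is dominated by a superposition of clusters whose roots arrive at rates $\mu_k$ (Hawkes and Oakes, 1974). Campbell's formula, the inequality $e^y-1\le ye^y$ and (14) give
$$
\log\mathbb Ee^{cN_l[0,1]}\le c\bar\mu\sum_k\mathbb E\big[e^{c|\Xi|}\,\#\{o\in\Xi^{k,0}:k_o=l\}\big]\le c\bar\mu\,\mathbb E\big[|\Xi|e^{c|\Xi|}\big].
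$$
In both cases, each non-constant coordinate of $z$ is bounded on $[t-1,t]$ by $C\sum_{a\ge0}e^{-ca}N_l(t-a-1,t-a]$ for some $l$. Jensen's inequality completes (i) and (ii).

For the upper bound in (iii), the integrands in (4) for $F=b^\top x(0)$ are bounded by the numbers $\mathbb E\,y_b^{k,s}(0)$. Now apply (5), Minkowski's inequality and Lemma 1 with exponents $2$ and $q$.

For the lower bound under (S), (4) and (7) give ${\rm Var}(b^\top x)\ge\sum_kb_k^2\Lambda_k\int_0^{2\tau}\kappa^2$. Under (L), (4) and (6) give
$$
\mathbb E[b^\top x(0)\,(\chi*dM_k)(0)]=\Lambda_k(b^\top\mathsf K)_k,\qquad\mathsf K=\sum_{m\ge1}\langle\chi,\kappa^{*m}\rangle\Theta^{m-1}. \tag{15}
$$
Let $\kappa_1=\int e^{-u}\kappa(u)du\in(0,1)$. Then $\mathsf K=\kappa_1(I-\kappa_1\Theta)^{-1}+O(e^{-L})$ in the $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms. For large $L$, $\mathsf K^{-1}$ is therefore bounded in these norms. The variables $(\chi*dM_k)(0)$ are centered and orthogonal, with variances at most $\Lambda_k$. Bessel's inequality gives ${\rm Var}(b^\top x)\ge\sum_k\Lambda_k(b^\top\mathsf K)_k^2\ge c\|b\|_2^2$. ∎

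**Lemma 3 (Covariance inequality).** *Let $r\in[4/3,4]$. Let $F_1,F_2$ be square integrable, and suppose that for all $k,s$*
$$
|D_{k,s}F_1|\le A_{k,s}\,y_a^{k,s}(t_1),\qquad|D_{k,s}F_2|\le B_{k,s}\,y_b^{k,s}(t_2),
$$
*with $\|A_{k,s}\|_{L^4}\le A_*$ and $\|B_{k,s}\|_{L^4}\le B_*$. Then*
$$
|{\rm Cov}(F_1,F_2)|\le CA_*B_*\|a\|_r\|b\|_{r'}\,e^{-c|t_1-t_2|}.
$$
*If the differences are bounded by finite sums of such terms, the bounds add.*

**Proof.** Let $H_k^1(s)$ and $H_k^2(s)$ be the integrands in (4). The cluster is independent of $\mathcal F_s$, so the conditional Hölder inequality gives
$$
|H_k^1(s)|\le\mathbb E[A_{k,s}^{r'}\mid\mathcal F_s]^{1/r'}\|y_a^{k,s}(t_1)\|_{L^r},\qquad|H_k^2(s)|\le\mathbb E[B_{k,s}^{r}\mid\mathcal F_s]^{1/r}\|y_b^{k,s}(t_2)\|_{L^{r'}} .
$$
Since $r,r'\le4$ and $\|\lambda_k\|_{L^2}\le C$,
$$
|{\rm Cov}(F_1,F_2)|=\Big|\sum_k\int\mathbb E[\lambda_kH_k^1H_k^2]\,ds\Big|\le CA_*B_*\int_{-\infty}^{t_1\wedge t_2}\sum_k\|y_a^{k,s}(t_1)\|_{L^r}\|y_b^{k,s}(t_2)\|_{L^{r'}}\,ds.
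$$
Apply Hölder's inequality to the sum over $k$, and then Lemma 1. ∎

**Lemma 4.**

*(i) The stationary processes with kernels $\kappa$ and $\kappa\mathbf 1_{[0,L]}$ can be coupled to agree on $[0,T]$ with probability at least $1-CpTe^{-cL}$.*

*(ii) The process started at time $0$ with an empty history agrees with the stationary process on $[u,\infty)$ with probability at least $1-Cpe^{-cu}$. Hence the $\beta$-mixing coefficient of $N$ at lag $u$ is at most $Cpe^{-cu}$.*

*(iii) If $F(t)$ is a shift-invariant function of the events in $[t-2L,t]$, then*
$$
{\rm Var}\Big(\frac1n\int_0^nF\,dt\Big)\le\frac{6L}n\|F\|_{L^2}^2+Ce^{-c\ell^2}\|F\|_{L^4}^2 .
$$

**Proof.** Drive the two processes by the same Poisson measure. Let $\varepsilon(t)$ be the maximum over nodes of the mean absolute difference of their intensities, which is bounded. In (i), $\varepsilon$ is constant and $\varepsilon\le\gamma\varepsilon+Ce^{-cL}$. In (ii), $\varepsilon(t)\le Ce^{-ct}+\gamma\int_0^t\kappa(t-s)\varepsilon(s)ds$, so $\varepsilon(t)\le Ce^{-ct}$ by (3). The expected number of disagreements is at most $p\int\varepsilon$. The mixing bound follows because the process started empty is independent of $\mathcal F_0$.

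For (iii), use the Cauchy–Schwarz inequality at lags below $3L$. At larger lags, Davydov's inequality (Rio, 2017) bounds the covariance by $C\|F\|_{L^4}^2$ times the square root of the mixing coefficient at lag $L$. ∎

**Lemma 5 (Initial estimators).** *Let the kernel be $\kappa\mathbf 1_{[0,L]}$, let $\delta\to0$, and let $k\in\{i,j\}$. There is a constant $r\in(2,4]$ such that, with probability tending to one,*
$$
\|\widehat\theta_k\|_1\le C,\qquad\|U_k\|_{L^q}+\|\Delta_k\|_2\le C\delta^{1/2},\qquad\|\Delta_k\|_r\le C\delta^{1-1/r}.
$$
*Under (L), also $\|\Delta_k\|_\infty\le C\delta$. Moments of $U_k$ are taken with $\widehat\theta_k$ held fixed.*

**Proof.** We drop the index $k$. Let $m(b)=\mathbb E[z\{\phi(\eta)-\phi(b^\top\tilde x)\}]$ and $C_0=3(\bar\mu+1)$.

*A uniform deviation bound.* We claim that
$$
\sup_{\|b\|_1\le C_0}\|\widehat m(b)-m(b)\|_\infty=O_P(\ell^{7/2}/\sqrt T)=o_P(\delta). \tag{16}
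$$
By Lemma 2(i), $\|z\|_\infty$ and $\lambda$ are at most $C\ell$ on $I_1$ with probability tending to one. Bernstein's inequality for martingales (van de Geer, 1995) and a union bound then give $\|n^{-1}\int_{I_1}z\,dM\|_\infty=O_P(\ell^2/\sqrt T)$.

It remains to bound the expected supremum, over $a$ and $b$, of the centered time averages of $z_a\phi(b^\top\tilde x)$. Choose $L'\in[3L,4L]$ such that $n'=n/L'$ is an integer. A time average over $I_1$ is a mixture of averages over grids of $n'$ points with spacing $L'$, so it suffices to treat one grid. Each $z(t)$ depends only on the events in $[t-2L,t]$. By Lemma 4(ii) and Berbee's coupling (Rio, 2017), the grid values equal independent copies outside an event of probability at most $CTpe^{-cL}$. By the Cauchy–Schwarz inequality, that event contributes a negligible amount.

For independent copies, symmetrize and write $4z_a\phi=(z_a+\phi)^2-(z_a-\phi)^2$. Apply the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), first to the square and then to $\phi$. This gives the bound $C\,\mathbb E[\max\|z\|_\infty^2]\sqrt{\ell/n'}\le C\ell^{7/2}/\sqrt T$, where the maximum is over the grid. So (16) holds.

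Consequently $\|\widehat m(\theta)\|_\infty\le\delta/2$ with probability tending to one. On this event both estimators exist and satisfy
$$
\|\widehat m(\widehat\theta)\|_\infty\le\delta,\qquad\|\widehat\theta\|_1\le3\|\theta\|_1\le C_0 .
$$
This is immediate under (L). Under (S), the unpenalized loss is convex with gradient $-\widehat m$. So the objective at $b$ exceeds that at $\theta$ by at least $\frac\delta2(\|b\|_1-3\|\theta\|_1)$. This gives existence and the second bound, and the first bound is the optimality condition. By (16), $\|m(\widehat\theta)\|_\infty\le2\delta$ with probability tending to one. Fix such a $\widehat\theta$.

*The $\ell_2$ bound.* Let $\bar x=(1,x-\mathbb Ex)$ and $d=(\mathbb EU,\Delta)$, so that $U=d^\top\bar x$ and $\|d\|_1\le C$. By Lemma 2(iii), $\|U\|_{L^q}\asymp\|d\|_2$ for $q\geq2$. The vector $\bar m=\mathbb E[\bar x\{\phi(\eta)-\phi(\widehat\eta)\}]$ satisfies $\|\bar m\|_\infty\le C\delta$. By the mean value theorem and (2),
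$$
C\delta\ge d^\top\bar m\ge\mathbb E[U^2/G]\ge c\|d\|_2^2 .
$$

*The $\ell_r$ bound.* Let $J=\mathbb E[\phi'(\eta)\bar x\bar x^\top]$. By (2) and Lemma 2(iii), $c_1I\preceq J\preceq C_1I$. For $a,b\in\mathbb R^{p+1}$,
$$
a^\top Jb=a_0\,\mathbb E[\phi'(\eta)b^\top\bar x]+{\rm Cov}\{a^\top\bar x,\ \phi'(\eta)b^\top\bar x\}.
$$
We have $|D(a^\top\bar x)|\le y_a$ and $|D(\phi'(\eta)b^\top\bar x)|\le y_b+C|b^\top\bar x|\,y_\beta$, where intercept coordinates are omitted from the subscripts. Lemma 3 with exponent 4, together with $\|b\|_2\le\|b\|_{4/3}$ and $\|\beta\|_{4/3}\le1$, gives $|a^\top Jb|\le C\|a\|_4\|b\|_{4/3}$.

Thus $I-J/C_1$ has norm at most $1-c_1/C_1$ on $\ell_2$ and at most $C$ on $\ell_4$. By the Riesz–Thorin theorem, its norm on $\ell_r$ is at most $1-c_1/(2C_1)$ for some constant $r\in(2,4]$. The Neumann series then shows that $J^{-1}$ has norm at most $C$ on $\ell_r$.

By Taylor's formula, $\|Jd-\bar m\|_\infty\le C\max_l\mathbb E[|\bar x_l|U^2]\le C\delta$. So $\|Jd\|_\infty\le C\delta$, while $\|Jd\|_2\le C\delta^{1/2}$. Therefore
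$$
\|d\|_r\le C\|Jd\|_2^{2/r}\|Jd\|_\infty^{1-2/r}\le C\delta^{1-1/r}.
$$

*The $\ell_\infty$ bound.* Under (L), for each $l$,
$$
\chi*dM_l=\chi*dN_l-\mu_l{\textstyle\int}\chi-\beta_l^\top(\chi*x)
$$
is a combination of the coordinates of $z$ with coefficients of bounded $\ell_1$ norm. Hence $|\mathbb E[U\,(\chi*dM_l)]|\le C\delta$. By (15), $\|\mathsf K^\top\Delta\|_\infty\le C\delta$, and so $\|\Delta\|_\infty\le C\delta$. ∎

The remaining lemmas concern case (L). A *gadget* is a network of at most $\log p$ nodes with background rates 1. It is linked to $\{i,j\}$ by at most two edges and has no other external edges.

**Lemma 6 (Weakly linked gadgets cannot be located).** *Let $T^2\le p\le\exp(T^{1/3})$. Consider a network satisfying Assumptions 1–3 that consists of $i$, $j$ and at most $\sqrt T$ gadgets, whose links have weights at most $w$ with $Tw^2=o(\log p)$. Place $n_0=\lfloor p/(2\sqrt T\log p)\rfloor$ disjoint copies of each gadget among the $p$ nodes. Independently for each gadget, link one copy chosen uniformly at random. Let all unused nodes be isolated, with rate 1.*

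*Then the mixture law of the data is within $o(1)$, in total variation, of the product of the law of $(N_i,N_j)$ and the law that the other nodes have when no copy is linked.*

**Proof.** By Lemma 4(ii), at a cost $Cpe^{-cT}=o(1)$, we may start all processes empty at time $-T$. The product law is obtained by linking, for every gadget, an extra unobserved copy instead of an observed one. We make this replacement one gadget at a time, conditionally on the choices for the others.

Let $Y_1,\dots,Y_{n_0}$ be the paths on $[-T,T]$ of the observed copies of the current gadget. Let $X$ be the path of all nodes, observed or not, that are not in a copy of it. Let $\mathbb Q$ be the law under which no copy of this gadget is linked. Under $\mathbb Q$, the $Y_a$ are i.i.d. and independent of $X$.

Let $\mathsf L(X,Y_a)$ be the likelihood ratio for linking copy $a$, and write $\mathsf L=\mathsf L(X,Y_1)$. The laws before and after the replacement have densities $n_0^{-1}\sum_a\mathsf L(X,Y_a)$ and $\mathbb E_{\mathbb Q}[\mathsf L\mid X]$. For any event $\mathcal E$ determined by $(X,Y_1)$, conditional independence bounds their distance by
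$$
\big(\mathbb E_{\mathbb Q}[\mathsf L^2\mathbf 1_{\mathcal E}]/n_0\big)^{1/2}+\mathbb E_{\mathbb Q}[\mathsf L\mathbf 1_{\mathcal E^c}].
$$

Let $\lambda$ and $\lambda'$ be the intensities without and with the links, and let $V=\sum_k\int_{-T}^T(\lambda_k'-\lambda_k)^2/\lambda_k\,dt$. Then $\mathsf L^2e^{-V}$ is the stochastic exponential for the change of intensity from $\lambda$ to $\lambda'^2/\lambda$, so its mean is at most one. For $\mathcal E=\{V\le C_2Tw^2\}$ this gives $\mathbb E_{\mathbb Q}[\mathsf L^2\mathbf 1_{\mathcal E}]\le p^{o(1)}$.

Next, $V$ is at most $Cw^2$ times the sum of $\int_{-T}^Tx_k^2\,dt$ over at most two nodes $k$. Under the linked law, each integral is dominated by its stationary version. That version has mean at most $CT$. Its variance is at most $CT$ by Lemma 3, because $|Dx_k^2|\le(2x_k+y_{e_k})y_{e_k}$. For large $C_2$, Chebyshev's inequality gives $\mathbb E_{\mathbb Q}[\mathsf L\mathbf 1_{\mathcal E^c}]\le C/T$.

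The total cost is at most $\sqrt T(p^{o(1)}n_0^{-1/2}+C/T)\le p^{-1/8+o(1)}+CT^{-1/2}\to0$. ∎

**Lemma 7 (Comparison of cluster processes).** *For $u\in\{0,1\}$, let $\mathbb P_u$ be the law of the superposition of a Poisson process of rate $\mu_*>0$, on $[0,T]$ or on $[0,T]\times\{i,j\}$, and an independent Poisson collection of finite point sets with finite intensity measure $\Pi_u$. Let $c_m^u$ be the density of the $m$th factorial moment measure of $\Pi_u$, and suppose that $\sum_m2^m\|c_m^u\|_1/m!<\infty$. Then*
$$
d_{\rm TV}(\mathbb P_0,\mathbb P_1)\le\sum_{m=1}^3\frac{\|c_m^1-c_m^0\|_2}{(m!\,\mu_*^m)^{1/2}}+\sum_{m\ge4}\frac{2^m}{m!}\|c_m^1-c_m^0\|_1 .
$$

In Appendix A we take $\mu_*=1/(2\bar\mu)$ and draw the Poisson process from the childless background events. The point sets are the nonempty traces of all the remaining clusters. The summability condition follows from Lemma 8.

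**Proof.** Let $0\le F\le1$, and define $\mathbb P_u$ for $u\in[0,1]$ from $\Pi_u=(1-u)\Pi_0+u\Pi_1$. Differentiating the series that defines the Poisson law gives
$$
\frac d{du}\mathbb E_uF=\int\mathbb E_u[F(N+\xi)-F(N)]\,(\Pi_1-\Pi_0)(d\xi).
$$
Let $\nabla^m_{\mathbf t}F$ be the $m$th iterated difference of $F$ under addition of the points $\mathbf t=(t_1,\dots,t_m)$. By inclusion–exclusion, $F(N+\xi)-F(N)$ is the sum of these differences over the nonempty subsets of $\xi$. The derivative therefore equals
$$
\sum_{m\ge1}\frac1{m!}\int\mathbb E_u[\nabla_{\mathbf t}^mF]\,(c_m^1-c_m^0)(\mathbf t)\,d\mathbf t .
$$
For $m\ge4$, use $|\nabla^mF|\le2^m$. For $m\le3$, use the Fock space isometry (Last and Penrose, 2017, Chapter 18). It states that $\sum_{m\geq0}\mu_*^m\|\mathbb E\nabla^mF\|_2^2/m!=\mathbb EF^2$ for a function $F$ of a Poisson process of rate $\mu_*$. Applied conditionally on the collection of point sets, it gives $\|\mathbb E_u\nabla^mF\|_2^2\le m!/\mu_*^m$. The Cauchy–Schwarz inequality and integration over $u$ finish the proof. ∎

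**Lemma 8.** *Consider a cluster rooted at time $0$, in which every type that occurs has edges of weight at most $w$ into $i$ and into $j$. Let $\pi_m$ be the $m$th factorial moment density of its non-root individuals of types $i$ and $j$. Then*
$$
\|\pi_m\|_1,\qquad\|\pi_m\|_\infty,\qquad\sup_{\mathbf t}\int\pi_m(t_1-s,\dots,t_m-s)\,ds
$$
*are all at most $m!(Cw)^m$. Consequently, clusters whose roots arrive at unit rate contribute on $[0,T]^m$ a density with supremum at most $m!(Cw)^m$, $L^1$ norm at most $Tm!(Cw)^m$, and $L^2$ norm at most $\sqrt Tm!(Cw)^m$.*

**Proof.** Condition on the padded tree, fix $m$ distinct non-root vertices, and list them in order of generation. Whatever the type of its parent, a vertex has type $i$ or $j$ with probability at most $2w/\gamma$. So all $m$ vertices do with probability at most $(2w/\gamma)^m$.

Each listed vertex has its own last delay, independent of the birth times of those listed before it. Its birth time therefore has conditional density at most $\|\kappa\|_\infty$. Hence the joint density of the $m$ times integrates to one, is at most $\|\kappa\|_\infty^m$, and has integral at most $\|\kappa\|_\infty^{m-1}$ over a common shift. The expected number of ordered $m$-tuples is at most $\mathbb E|\Xi|^m\le m!\,C^m$. This proves the first three bounds. The last statement follows by integrating over the time of the root and using $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$. ∎
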